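# Tight cross-monotonic cost sharing for the *k*-level facility location problem with submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual algorithms for the metric $k$-level facility location problem with monotone submodular penalties charge the clients a constant fraction of the optimal cost, and never more than that cost. We ask what fraction can be collected if no client's charge may rise when other clients join. For every $k\ge1$, the worst-case answer over instances with $n$ clients is $\Theta(n^{-1/4})$. Our scheme is deterministic and runs in polynomial time, given a value oracle for the penalty. For linear penalties the answer is exactly $1/3$ for every $k$ when running time is unrestricted, and we collect $1/5$ in polynomial time; the previous bound was $1/6$. The main scheme also gives tight bounds for the weighted vertex cover game.

**Keywords** Submodular penalties · Cross-monotonic cost sharing · Primal-dual · $k$-level facility location problem

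**Mathematics Subject Classification** 90C27 · 91A12

## 1 Introduction

In the metric $k$-level facility location problem, each client is routed through one open facility on each of $k$ levels. Aardal et al. (1999) gave a 3-approximation by LP rounding, and Ageev et al. (2004) gave a combinatorial 3.27-approximation. Hayrapetyan et al. (2005) studied the one-level problem in which clients may be rejected at a submodular penalty. For its $k$-level version ($k$-FLPSP), Li et al. (2012) obtained the ratio 6 by the primal-dual method, and Li et al. (2015) obtained 3.314 by LP rounding. Zhang et al. (2023) report 2.9444 for constant $k$.

Zhang et al. (2023) read the dual variable of a client as its spending, and they handle penalties on the same footing as opening costs. This suggests using the spendings as prices. A standard requirement on prices is *cross-monotonicity*: nobody pays more when further clients join. Such prices yield group-strategyproof mechanisms (Moulin and Shenker 2001). Pál and Tardos (2003) found cross-monotonic prices that recover $1/3$ of the cost for one level without penalties, and Immorlica et al. (2008) proved that $1/3$ is optimal. Xu and Du (2006) recovered $1/6$ for $k$ levels, and Wang et al. (2022) extended this to linear penalties. For the vertex cover game with unit weights, Immorlica et al. (2008) placed the recoverable fraction on coalitions of $s$ edges between $\Omega(s^{-1/2})$ and $O(s^{-1/3})$. To our knowledge, the following question has not been considered.

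*What fraction of the cost of $k$-FLPSP can cross-monotonic prices recover?*

In this paper we show that the answer is $\Theta(n^{-1/4})$ in the worst case, for every $k$. Here $n$ counts all clients of the instance, whether or not they join. The main result is a polynomial-time scheme that recovers $\Omega(n^{-1/4})$ for any metric, any opening costs and any monotone submodular penalty given by an oracle (Theorem 2). The matching upper bound (Theorem 3) comes from the observation that the game contains bipartite vertex cover, to which the argument of Immorlica et al. applies.

Linear penalties behave differently. For them the optimal fraction is $1/3$ for every $k$, and $1/5$ is attainable in polynomial time (Theorem 1). Finally, for any prescribed bound $s$ on the coalition size, our method recovers $\Omega(s^{-1/3})$ in the weighted vertex cover game, which matches the upper bound above (Corollary 1).

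The main scheme averages three rules. The first charges a fixed set of clients about $n^{-1/2}$ times their stand-alone costs. The second charges about $n^{-1/4}$ times the stand-alone cost to those of them who cannot share much with the clients present. The third samples groups of nearby clients and charges truncated marginal penalties. It collects the part of the cost that the first two miss.

## 2 Problem statement and notation

Let $\mathcal D$ be a set of $n$ clients, and let $\mathcal F^1,\dots,\mathcal F^k$ be disjoint sets of facilities with opening costs $f_i\ge0$. Distances $c$ between clients and facilities form a metric, in which co-located points are allowed. A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_l\in\mathcal F^l$, and
$$c_{jp}=c_{ji_1}+\sum_{l=2}^k c_{i_{l-1}i_l}.$$
For a set $Q$ of paths, $f(Q)$ is the total cost of the facilities on these paths, each counted once, and $d(j,Q)=\min_{p\in Q}c_{jp}$. The penalty $h$ is nondecreasing and submodular with $h(\emptyset)=0$, and is given by a value oracle. All data are rational, and $k$ is part of the input. We write $x(T)=\sum_{j\in T}x_j$ and $y^+=\max\{y,0\}$.

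The cost of a coalition $S\subseteq\mathcal D$ is
$$OPT(S)=\min_{R\subseteq S,\;Q}\Big\{h(R)+f(Q)+\sum_{j\in S\setminus R}d(j,Q)\Big\}.$$
This function is nondecreasing and subadditive.

A *scheme* assigns a share $\xi_j(S)\ge0$ to each $j\in S$, for every $S$. Let $\xi(S)=\sum_{j\in S}\xi_j(S)$. The scheme

- is *cross-monotonic* if $\xi_j(S)\le\xi_j(T)$ whenever $j\in T\subseteq S$;
- is *competitive* if $\xi(S)\le OPT(S)$ for all $S$;
- *recovers* the fraction $\gamma$ if $\xi(S)\ge\gamma\,OPT(S)$ for all $S$.

A *tree* is a nonempty set $\Gamma$ of paths with a common level-$k$ facility. For a tree $\Gamma$ and any set $Q$ of paths, the triangle inequality gives
$$c_{jj'}\le d(j,\Gamma)+d(j',\Gamma),\qquad d(j,Q)\le c_{jj'}+d(j',Q).\tag{1}$$
A vector $x\ge0$ on $S$ is *$\lambda$-feasible* if, for all $T\subseteq S$ and all trees $\Gamma$,
$$x(T)\le\lambda h(T),\qquad x(T)\le\lambda\Big(f(\Gamma)+\sum_{j\in T}d(j,\Gamma)\Big).\tag{2}$$

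**Lemma 1** *If $x$ is $\lambda$-feasible on $S$, then $x(T)\le\lambda\,OPT(T)$ for all $T\subseteq S$.*

*Proof* Take an optimal solution for $T$. For each open facility below level $k$, fix one successor on a shortest open route to level $k$. Routing the clients along these successors does not increase the cost. The paths used now split into trees with no common facility. Add up (2) over these trees and the rejected set. □

For a vector $a\ge0$, put
$$h^a(T)=\min_{R\subseteq T}\{h(R)+a(T\setminus R)\}.$$
We use the following standard facts (Fujishige 2005). The function $h^a$ is nondecreasing and submodular, satisfies $h^a\le h$, and can be evaluated in polynomial time. If the clients of $S$ are added in any order, and $x_j$ is the increase of $h^a$ caused by $j$, then
$$0\le x_j\le a_j,\qquad x(S)=h^a(S),\qquad x(T)\le h(T)\quad(T\subseteq S).\tag{3}$$

## 3 Primal-dual cost-sharing algorithms

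We begin with linear penalties $h(T)=\sum_{j\in T}\pi_j$, and restructure the instance so that it has one level.

A *site* $v$ consists of a price $B_v\ge0$ and a tree $\Gamma_v$. For $\mu\ge1$, a finite family of sites is *$\mu$-good* if:

- (a) for each tree $\Gamma$, some site has $\Gamma\subseteq\Gamma_v$ and $B_v\le f(\Gamma)$;
- (b) each site has a set $Q_v$ of paths with $f(Q_v)\le\mu B_v$ and $d(j,Q_v)\le\mu\,d(j,\Gamma_v)$ for all $j\in\mathcal D$.

The next lemma uses the replacement of a tree by a single path, as in Ageev et al. (2004).

**Lemma 2** *A 1-good family exists. A 3-good family, with the values $d(j,\Gamma_v)$ and the sets $Q_v$, can be computed in polynomial time.*

*Proof* The family of all trees $\Gamma$, with prices $f(\Gamma)$, is 1-good.

For the second claim, let $r\in\mathcal F^k$. Let $B$ be a power of two between half the least positive opening cost and the total opening cost. The site $(r,B)$ has price $B$, and its tree consists of all paths $p$ ending at $r$ with
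$$\sum_{i\in p}\lfloor kf_i/B\rfloor\le2k .$$
The site $(r,0)$ has price zero and consists of the paths ending at $r$ with zero opening cost. Empty sites are discarded. The values $d(j,\Gamma_v)$ are found by dynamic programming over the current facility and the rounded cost.

For (a), choose $B$ with $B\le f(\Gamma)<2B$, or $B=0$ if $f(\Gamma)=0$. For (b), let $(j_0,p)$ minimize $c_{j_0p}$ over $\mathcal D\times\Gamma_v$, and put $Q_v=\{p\}$. Then $f(p)\le3B_v$, and (1) gives $c_{jp}\le d(j,\Gamma_v)+2c_{j_0p}\le3d(j,\Gamma_v)$. □

We run the process of Pál and Tardos (2003) on the sites, with budgets capped by the penalties.

**Algorithm 1** (input: a $\mu$-good family and a coalition $S$)

*Step 1.* For each site $v$, let $t_v$ be the least $t\ge0$ with
$$\sum_{j\in S}\big(\min\{t,\pi_j\}-d(j,\Gamma_v)\big)^+=B_v,$$
or $\infty$ if there is none.

*Step 2.* Charge each $j\in S$ the share $\alpha_j=\min\{\pi_j,\ \min_v\max\{t_v,d(j,\Gamma_v)\}\}$.

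*Step 3.* Scan the clients with $\alpha_j<\pi_j$ by nondecreasing $\alpha_j$. If no open path serves $j$ at cost at most $(\mu+2)\alpha_j$, open $Q_v$ for a site $v$ that attains $\alpha_j$. At the end, each client takes its best open path or is rejected, whichever is cheaper.

**Lemma 3** *The shares of Algorithm 1 are cross-monotonic and competitive. Its solution costs at most $(\mu+2)\alpha(S)$.*

*Proof* No $t_v$ increases when $S$ grows, so the shares are cross-monotonic. For every site $v$,
$$\sum_{j\in S}(\alpha_j-d(j,\Gamma_v))^+\le\sum_{j\in S}(\min\{t_v,\pi_j\}-d(j,\Gamma_v))^+\le B_v .$$
Together with (a) and $\alpha_j\le\pi_j$, this shows that $\alpha$ is 1-feasible. Lemma 1 gives competitiveness.

Once a client $j$ has been scanned, its connection cost is at most $(\mu+2)\alpha_j$. Suppose that $j$ opens $Q_v$, and let
$$N_v=\{j'\in S: d(j',\Gamma_v)<\min\{t_v,\pi_{j'}\}\}.$$
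Each $j'\in N_v$ has $c_{jj'}\le2\alpha_j$ by (1). Hence its connection cost just before this opening exceeds $\mu\alpha_j$. This has two consequences.

First, $j'$ lies in no set $N_{v'}$ of an earlier opening. Otherwise its connection cost would be at most $\mu t_{v'}\le\mu\alpha_j$.

Second, $\mu\min\{t_v,\pi_{j'}\}\le(\mu+2)\alpha_{j'}$. This is clear if $\alpha_{j'}\ge\min\{t_v,\pi_{j'}\}$. Otherwise $j'$ was scanned before $j$, and so $\mu t_v\le\mu\alpha_j<(\mu+2)\alpha_{j'}$.

By (b), opening $Q_v$ and connecting $N_v$ costs at most
$$\mu B_v+\mu\sum_{j'\in N_v}d(j',\Gamma_v)=\mu\sum_{j'\in N_v}\min\{t_v,\pi_{j'}\}\le(\mu+2)\alpha(N_v).$$
These sets $N_v$ are disjoint. Every other client $j$ was either scanned or can be rejected at cost $\pi_j=\alpha_j$. □

**Theorem 1** *For linear penalties and every $k\ge1$, a competitive cross-monotonic scheme recovers $1/3$, and no larger fraction is possible on all instances. The fraction $1/5$ is recovered by such a scheme in polynomial time, together with a solution costing at most five times the total share.*

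*Proof* Lemmas 2 and 3 give both schemes. For each $\varepsilon>0$, Immorlica et al. (2008) give a one-level metric instance without penalties on which no competitive cross-monotonic scheme recovers $1/3+\varepsilon$. At each of its facilities, place a free facility of every level $2,\dots,k$, and take the penalties sufficiently large. This leaves the cost of every coalition unchanged. □

We now turn to submodular penalties. A client with $OPT(\{j\})=0$ does not affect the cost of any coalition, so we charge it nothing and delete it. For every other client, let $\sigma_j$ be the integer power of two with
$$\sigma_j\le OPT(\{j\})<2\sigma_j .$$
It is found by one shortest-path computation and one oracle call. Fix an order $\prec$ on $\mathcal D$ in which $\sigma_j$ is nondecreasing. We write $S_{\preceq j}$ and $S_{\prec j}$ for initial segments of $S$. We also put $S_{\ge\theta}=\{j\in S:\sigma_j\ge\theta\}$ and $S_{<\theta}=S\setminus S_{\ge\theta}$.

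The first procedure selects clients who can all be charged $\varepsilon\sigma_j$.

**Algorithm 2** (input: $\varepsilon>0$ and $S\subseteq\mathcal D$)

*Step 1.* Put $a_j=\varepsilon\sigma_j$. Call $j\in S$ *penalty-blocked* if $h^a(S_{\preceq j})-h^a(S_{\prec j})<a_j$.

*Step 2.* Put $N_j=\{j'\in S_{\preceq j}:c_{jj'}\le2a_j\}$. Call $j\in S$ *facility-blocked* if some path $p$ satisfies
$$\frac{f(p)}{a(N_j)}+\frac{c_{jp}}{a_j}\le2 .$$

*Step 3.* Return the set $A_\varepsilon(S)$ of clients of $S$ that are blocked in neither way.

Let $q$ be the least power of two with $q\ge64$ and $q^{16}\ge16n$, and put
$$L=q^4=O(n^{1/4}).$$
For $\rho>0$, a *$\rho$-grouping* of a set of clients is a partition into groups, each with one of 16 colors, such that:

- every group has a member, its *center*, within distance $16q^2\rho$ of all its members;
- clients in different groups of the same color are more than $\rho$ apart.

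The second procedure uses such groupings. Its first two steps do not depend on the coalition.

**Algorithm 3** (input: $t\in\{0,\dots,15\}$, a color $\kappa\in\{1,\dots,16\}$ and $S\subseteq\mathcal D$)

*Step 1.* For $j\in\mathcal D$, put $u_j=\sigma_j/q^t$ and $\delta_j=u_j/L$. Call $j$ *cheap* if some path $p$ satisfies
$$\frac{f(p)}{L\sigma_j}+\frac{c_{jp}}{\delta_j}\le2 .$$
For each value $\sigma$, the cheap clients with $\sigma_j=\sigma$ have a common value $\delta$. Fix a $2\delta$-grouping of them, the same for all $\kappa$. Each client that is not cheap forms its own group, of color 1.

*Step 2.* Sample each group of color $\kappa$ with probability $1/L$, pairwise independently. Let $X$ be the union of the sampled groups.

*Step 3.* For $j\in S\cap X$, let $E_j=\{j'\in S\cap X:j'\succ j\}$, and charge $j$
$$\min\big\{h^u(E_j\cup\{j\})-h^u(E_j),\ (L\sigma_j-h^u(E_j))^+\big\}.\tag{4}$$
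Charge the other clients nothing. Return the expected charges $x^{t,\kappa}_j(S)$.

The whole scheme is as follows.

**Algorithm 4** (input: $S\subseteq\mathcal D$)

*Step 0.* Compute $U=A_{1/L^2}(\mathcal D)$.

*Step 1.* Put $\xi^1_j(S)=\sigma_j/L^2$ for $j\in S\cap U$, and zero otherwise.

*Step 2.* Put $\xi^2_j(S)=\sigma_j/L$ for $j\in A_{1/L}(S\cap U)$, and zero otherwise.

*Step 3.* Put $\xi^3_j(S)=\frac1{5\cdot256}\sum_{t,\kappa}x^{t,\kappa}_j(S)$.

*Step 4.* Return $\xi=(\xi^1+\xi^2+\xi^3)/3$.

## 4 Analysis

Lemmas 4 and 5 concern the running time. Lemma 6 treats Algorithm 2, and Lemmas 7–9 treat Algorithm 3. The groupings come from standard ball growing (Awerbuch 1985; Linial and Saks 1993).

**Lemma 4** *Every set of fewer than $q^{16}$ clients has a $\rho$-grouping, computable in polynomial time.*

*Proof* For each color in turn, let $Y$ start as the set of uncolored clients. While $Y\neq\emptyset$, choose $y\in Y$ and put $Y_r=\{j\in Y:c_{jy}\le r\rho\}$. Take the least integer $r\ge0$ with $|Y_{r+1}|\le(1+1/q)|Y_r|$. Make $Y_r$ a group of the current color, and delete $Y_{r+1}$ from $Y$.

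We have $r\le16q^2$, since $(1+1/q)^{16q^2}\ge2^{16q}>q^{16}$. Later groups of this color are more than $\rho$ away from $Y_r$. Each color reduces the number of uncolored clients by a factor of at least $q$, so 16 colors suffice. □

**Lemma 5** *Algorithm 4 runs in deterministic polynomial time.*

*Proof* Each test involving paths is a shortest-path problem with node weights in a layered graph. The other tests evaluate $h^a$ or $h^u$.

For the sampling, take the smallest field $\mathbb F$ of characteristic two with at least $\max\{n,L\}$ elements. Label the groups by distinct elements $g\in\mathbb F$, and choose $b_0,b_1\in\mathbb F$ uniformly and independently. Sample $g$ if $b_0+b_1g$ lies in a fixed set of $|\mathbb F|/L$ elements. These events are pairwise independent, and the expectations are computed by listing all $|\mathbb F|^2$ outcomes. □

**Lemma 6** *Algorithm 2 has the following properties.*

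1. *Whether $j\in A_\varepsilon(S)$ depends only on $S_{\preceq j}$. If $j\in T\subseteq S$ and $j\in A_\varepsilon(S)$, then $j\in A_\varepsilon(T)$.*
2. *The vector $a=\varepsilon\sigma$ is 1-feasible on $A_\varepsilon(S)$.*
3. *$OPT(S\setminus A_\varepsilon(S))\le9\varepsilon\,\sigma(S)$.*

*Proof* Both tests use only $S_{\preceq j}$. When $S$ grows, the marginal value in Step 1 cannot increase and $a(N_j)$ cannot decrease. So a blocked client stays blocked, which proves the first property.

Let $T\subseteq A_\varepsilon(S)$. The marginal value of each $j\in T$ equals $a_j$, so $a(T)\le h(T)$ by (3). Given a tree $\Gamma$, let $T'=\{j\in T:d(j,\Gamma)\le a_j\}$. For the second property it remains to show $a(T')\le f(\Gamma)$. Assume $T'\ne\emptyset$, and let $j$ be its last client. Then $T'\subseteq N_j$ by (1). Some $p\in\Gamma$ has $c_{jp}\le a_j$. Since $j$ is not facility-blocked, $f(\Gamma)\ge f(p)>a(N_j)\ge a(T')$.

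For the third property, let $x_j$ be the marginal values in Step 1, and let $R$ attain $h^a(S)$. By (3),
$$x(S)=h(R)+a(S\setminus R),\qquad x(R)\le h(R),\qquad x\le a .$$
Hence $x_j=a_j$ outside $R$. So $R$ contains all penalty-blocked clients, and rejecting them costs at most $h(R)\le h^a(S)\le a(S)$.

Now scan the facility-blocked clients in the order $\prec$. Select $j$ if $N_j$ is disjoint from the sets of all clients selected earlier, and open a path $p_j$ that blocks $j$. We have $f(p_j)\le2a(N_j)$, so the opening cost is at most $2a(S)$. For each facility-blocked $j$, some selected $j_0\preceq j$ has $N_j\cap N_{j_0}\neq\emptyset$. Therefore
$$c_{jp_{j_0}}\le2a_j+2a_{j_0}+2a_{j_0}\le6a_j .$$
The total cost is at most $(1+2+6)a(S)$. □

The charge (4) is the length of
$$[h^u(E_j),\,h^u(E_j\cup\{j\})]\cap[0,L\sigma_j].$$
The intervals on the left are laid end to end from zero, in order of nonincreasing $\sigma_j$. Consequently, in every outcome and for every $\theta>0$:

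- **(P1)** client $j$ pays at most $u_j$, and any set $T$ pays at most $h(T)$, by (3);
- **(P2)** the clients with $\sigma_j\le\theta$ together pay at most $L\theta$;
- **(P3)** the total payment is at least $\min\{h^u(S_{\ge\theta}\cap X),\,L\theta\}$.

**Lemma 7** *The scheme $\xi^3$ is cross-monotonic and competitive.*

*Proof* Fix $t$ and $\kappa$. For fixed $X$, the set $E_j$ grows with $S$, so neither term of (4) increases. This proves cross-monotonicity.

By Lemma 1, it remains to show that $x=x^{t,\kappa}(S)$ is 5-feasible. The penalty constraints follow from (P1). Given a tree $\Gamma$ and $T\subseteq S$, we split $T$ into three parts.

*Case 1: clients with $d(j,\Gamma)>\delta_j$.* Each is sampled with probability at most $1/L$, so $x_j\le u_j/L=\delta_j<d(j,\Gamma)$.

*Case 2: clients with $d(j,\Gamma)\le\delta_j$ that are not cheap.* The best path $p\in\Gamma$ for such a client has $L\sigma_j<f(p)\le f(\Gamma)$. By (P2), these clients together pay at most $f(\Gamma)$.

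*Case 3: cheap clients with $d(j,\Gamma)\le\delta_j$.* Consider those with a given value $\sigma$. By (1) they are within $2\delta$ of each other, so those of color $\kappa$ lie in one group. This group is sampled with probability $1/L$, and then pays at most $L\sigma$ by (P2). Their expected payment is thus at most $\sigma$.

For such a client $j$ we also have $\sigma\le OPT(\{j\})\le f(\Gamma)+\delta\le f(\Gamma)+\sigma/2$, so $\sigma\le2f(\Gamma)$. Summing over the powers of two $\sigma$ gives at most $4f(\Gamma)$.

Altogether $x(T)\le5f(\Gamma)+\sum_{j\in T}d(j,\Gamma)$. □

To bound $\xi^3$ from below, we compare it with spendings that need not be cross-monotonic. They come from the dual ascent of Jain and Vazirani (2001) and Li et al. (2012), run here on trees. They are used only in the analysis.

**Lemma 8** *Every $S$ has a 1-feasible vector $z$ with $OPT(S)\le4z(S)$.*

*Proof* Raise all $z_j$ at unit rate from zero. Whenever a constraint (2) with $\lambda=1$ is tight, freeze the clients of its set $T$. By submodularity, the sets with $z(T)=h(T)$ are closed under union. Reject their union $R$, at cost $z(R)\le z(S)$.

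Each $j\notin R$ was frozen by a tight constraint $(T_j,\Gamma_j)$ with $j\in T_j$. Every $j'\in T_j$ satisfies
$$d(j',\Gamma_j)\le z_{j'}\le z_j,$$
where the first inequality follows from the constraint for $T_j\setminus\{j'\}$. Take a maximal disjoint subfamily of the sets $T_j$. Open its trees and serve each of its sets $T_j$ at total cost $z(T_j)$.

For any remaining client $j\notin R$, the set $T_j$ meets a chosen set in some client $j'$. By (1), $j$ can be connected at cost at most $z_j+2z_{j'}\le3z_j$. Opening and connection therefore cost at most $3z(S)$. □

**Lemma 9** *If $|S|\le q^{16}/16$, then for every $\theta>0$,*
$$\min\{OPT(S_{\ge\theta}),\,L^2\theta\}\le2^{25}L\,\xi^3(S).$$

*Proof* Put $V=OPT(S_{\ge\theta})$. Take $z$ from Lemma 8 for $S_{\ge\theta}$, and let $w=z/2$. Then $w(S_{\ge\theta})\ge V/8$, and $w_j<\sigma_j\le V$ for $j\in S_{\ge\theta}$.

The clients with $w_j\le\sigma_j/q^{16}$ have total weight at most $V/16$. Every other client satisfies $\sigma_j/q^{t+1}<w_j\le\sigma_j/q^t$ for one $t\in\{0,\dots,15\}$, and has a color in the grouping for that $t$. Hence there are $t$, $\kappa$ and a set $M\subseteq S_{\ge\theta}$ of clients of color $\kappa$ with
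$$w(M)\ge V/2^{12},\qquad u_j/q<w_j\le u_j\quad(j\in M).$$

For a group $G$ of color $\kappa$, put $w_G=w(G\cap M)$, and let $\sigma_G,u_G,\delta_G$ be the common values of its members. We claim that
$$w_G\le2L\sigma_G.\tag{5}$$
This is clear for a single client. Otherwise the center of $G$ is cheap, so it has a path with opening cost at most $2L\sigma_G$ and connection cost at most $2\delta_G$. Every member of $G$ can use this path at cost at most $(32q^2+2)\delta_G\le u_G/q$. By Lemma 1,
$$2w_G=z(G\cap M)\le OPT(G\cap M)\le2L\sigma_G+|G\cap M|\,u_G/q\le2L\sigma_G+w_G,$$
which proves (5).

Scale $w$ down so that $w(M)=W:=\min\{V/2^{12},\,L^2\theta/2\}$. Inequality (5) still holds. Also $w(T)\le h^u(T)$ for $T\subseteq M$, because $w_j\le u_j$ on $M$ and $w(R)\le h(R)$ for $R\subseteq M$.

Let $Z$ be the total payment in Algorithm 3 for $(t,\kappa)$, and let $Y=w(M\cap X)$. Property (P3) gives $Z\ge\min\{Y,L\theta\}$. If $G$ is sampled, then (P3) with threshold $\sigma_G$, together with (5), gives
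$$Z\ge\min\{w_G,L\sigma_G\}\ge w_G/2 .$$
Call $G$ *successful* if it is sampled and $Y-w_G\le L\theta$. If some $G$ is successful, then $Y=w_G+(Y-w_G)\le2Z+Z$. So in every outcome
$$\sum_{G\text{ successful}}w_G\le3Z .$$

By pairwise independence, $\mathbb E[Y-w_G\mid G\text{ sampled}]\le W/L\le L\theta/2$. By Markov's inequality, each $G$ is successful with probability at least $1/(2L)$. Hence $\mathbb EZ\ge W/(6L)$, and
$$\xi^3(S)\ge\frac{W}{1280\cdot6L}\ge\frac{\min\{V,L^2\theta\}}{2^{25}L}.\qquad\square$$

**Theorem 2** *For every metric instance of $k$-FLPSP with $n$ clients, Algorithm 4 is a competitive cross-monotonic scheme that recovers $\Omega(n^{-1/4})$. The implied constant is absolute. Given a value oracle for $h$, the shares are computed in deterministic polynomial time.*

*Proof* The schemes $\xi^1$ and $\xi^2$ are cross-monotonic and competitive by Lemmas 1 and 6, and $\xi^3$ is so by Lemma 7. Their average has both properties. Lemma 5 gives the running time.

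Fix $S$, and let $A=A_{1/L}(S\cap U)$. Treating the clients of $A$ one at a time costs at most $2\sigma(A)$. Lemma 6 covers the rest of $S\cap U$, so
$$OPT(S\cap U)\le2\sigma(A)+9\sigma(S\cap U)/L=2L\,\xi^2(S)+9L\,\xi^1(S).\tag{6}$$

For $\theta>0$, the set $\mathcal D_{<\theta}$ is an initial segment of $\prec$. Thus $A_{1/L^2}(\mathcal D_{<\theta})=U\cap\mathcal D_{<\theta}$. Since $n\le L^4$, Lemma 6 gives
$$OPT(\mathcal D_{<\theta}\setminus U)\le9n\theta/L^2\le9L^2\theta.\tag{7}$$

Put $H=2^{25}L\,\xi^3(S)$ and take any $\theta>H/L^2$. Lemma 9 gives $OPT(S_{\ge\theta})\le H$. The sets $S\cap U$, $\mathcal D_{<\theta}\setminus U$ and $S_{\ge\theta}$ cover $S$. Add the three bounds and let $\theta$ decrease to $H/L^2$. We obtain
$$OPT(S)\le9L\,\xi^1(S)+2L\,\xi^2(S)+10H\le2^{30}L\,\xi(S),$$
and $L=O(n^{1/4})$. □

The same shares also recover $\Omega(n^{-1/4})$ of the cost of the solution computed by any constant-factor algorithm, such as that of Li et al. (2012).

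We next show that this order is optimal. The random coalition below is the one used by Immorlica et al. (2008) for vertex cover, placed in a bipartite graph.

**Theorem 3** *For every $k\ge1$, there are metric instances of $k$-FLPSP with $n$ clients on which no competitive cross-monotonic scheme recovers more than $(2+o(1))n^{-1/4}$, regardless of running time.*

*Proof* The clients are the cells of an array with $m^2$ rows and $m^2+m$ columns. Each row is one location, and different locations are at distance 1. Each location has one facility of every level, with cost 1 on level 1 and cost 0 on the other levels. The penalty $h(T)$ is the number of columns that meet $T$.

Order the columns uniformly at random. Let $C$ consist of all cells in the first $m$ columns. Let $j_r$ be the cell of row $r$ in column number $m+r$, and put $S=C\cup\{j_1,\dots,j_{m^2}\}$.

The clients $j_r$ lie in distinct rows and distinct columns. Each of them is rejected, travels distance at least 1, or uses the level-1 facility of its own row. Hence $OPT(S)\ge m^2$.

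Let $\xi$ be competitive and cross-monotonic. In $S$, the clients of $C$ pay at most $\xi(C)\le h(C)=m$. Let $S_r$ be the set of $m+1$ clients of $S$ in row $r$. Then $\xi(S_r)\le1$. Conditioned on $S_r$, the client $j_r$ is uniform in $S_r$. Therefore
$$\mathbb E\,\xi_{j_r}(S)\le\mathbb E\,\xi_{j_r}(S_r)\le\frac1{m+1}.$$
It follows that $\mathbb E\,\xi(S)<2m$, so some coalition pays less than $2/m$ of its cost.

The array has $m^4+m^3$ clients. For other $n$, take the largest admissible $m$ and add clients that do not affect $h$. □

In the *weighted vertex cover game*, the players are the edges of a graph, and a coalition costs the minimum weight of a vertex cover of its edges. The coalition in Theorem 3 has $m^3+m^2$ of the $m^4+m^3$ players. This explains why the exponent is $1/3$ in the coalition size but $1/4$ in the number of players.

**Corollary 1** *The weighted vertex cover game on a graph with $n$ edges has a polynomial-time competitive cross-monotonic scheme that recovers $\Omega(n^{-1/4})$. For each prescribed $s\le n$, it also has such a scheme that recovers $\Omega(s^{-1/3})$ on all coalitions of at most $s$ edges. Both orders are optimal in the worst case.*

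*Proof* Orient the edges arbitrarily and take $k=1$. Give each vertex a location with one facility, whose cost is the weight of the vertex. Let different locations be at a common distance larger than the total weight. Place each edge, as a client, at its tail, and let $h(T)$ be the weight of the set of heads of $T$.

Then $OPT(S)$ lies between the vertex cover cost of $S$ and twice that cost. Halving the shares in Theorem 2 proves the first claim.

For the second claim, let $q$ instead be the least power of two with $q\ge64$ and $q^{12}\ge s$. Then $L=q^4=O(s^{1/3})$ and $s\le L^3$. Lemma 4 is not needed, since grouping by location, with one color, gives all the required groupings. So Lemma 7 holds, and Lemma 9 holds for $|S|\le s$.

Define $\xi^2$ with $U$ replaced by $\mathcal D$. For $|S|\le s$, Lemma 6 applied to the initial segment $S_{<\theta}$ gives
$$OPT(S_{<\theta})\le2L\,\xi^2(S)+9s\theta/L\le2L\,\xi^2(S)+9L^2\theta .$$
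As in Theorem 2, it follows that $OPT(S)\le2L\,\xi^2(S)+10\cdot2^{25}L\,\xi^3(S)$. Thus $(\xi^2+\xi^3)/4$ is the required scheme.

Both upper bounds follow from the proof of Theorem 3, with the rows and columns read as the two sides of a complete bipartite graph. □

## 5 Conclusion

Submodular penalties change the approximability of metric $k$-level facility location by at most a constant factor. For cross-monotonic prices, however, they lower the optimal worst-case recovery from $1/3$ to $\Theta(n^{-1/4})$. Neither bound depends on the number of levels.

The constant in Theorem 2 is large, and we have not tried to optimize it. For linear penalties and $k\ge2$, we do not know the best fraction attainable in polynomial time; it lies between $1/5$ and $1/3$. We also leave open whether $\Omega(s^{-1/3})$ can be recovered on coalitions of at most $s$ clients in every metric, independently of $n$.

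## References

Aardal K, Chudak FA, Shmoys DB (1999) A 3-approximation algorithm for the k-level uncapacitated facility location problem. Inf Process Lett 72:161–167

Ageev A, Ye Y, Zhang J (2004) Improved combinatorial approximation algorithms for the k-level facility location problem. SIAM J Discrete Math 18(1):207–217

Awerbuch B (1985) Complexity of network synchronization. J ACM 32(4):804–823

Fujishige S (2005) Submodular functions and optimization, 2nd edn. Elsevier, Amsterdam

Hayrapetyan A, Swamy C, Tardos É (2005) Network design for information networks. In: Proceedings of SODA, pp 933–942

Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic cost-sharing schemes. ACM Trans Algorithms 4(2), Article 24

Jain K, Vazirani VV (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48(2):274–296

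Li G, Wang Z, Xu D (2012) An approximation algorithm for the k-level facility location problem with submodular penalties. J Ind Manag Optim 8(3):521–529

Li G, Xu D, Du D, Wu C (2015) Approximation algorithms for the multilevel facility location problem with linear/submodular penalties. In: Frontiers in Algorithmics. Springer, Cham, pp 162–169

Linial N, Saks M (1993) Low diameter graph decompositions. Combinatorica 13(4):441–454

Moulin H, Shenker S (2001) Strategyproof sharing of submodular costs: budget balance versus efficiency. Econ Theory 18(3):511–533

Pál M, Tardos É (2003) Group strategyproof mechanisms via primal-dual algorithms. In: Proceedings of FOCS, pp 584–593

Wang FM, Wang JJ, Li N, Jiang YJ, Li SC (2022) A cost-sharing scheme for the k-level facility location game with penalties. J Oper Res Soc China 10:173–182

Xu D, Du D (2006) The k-level facility location game. Oper Res Lett 34(4):421–426

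Zhang L, Yuan J, Xu Z, Li Q (2023) A combinatorial approximation algorithm for k-level facility location problem with submodular penalties. J Comb Optim 46:5
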